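# Active Learning of Geodesically Convex Classes by a Single Induction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the task of learning every vertex label of a graph by queries when each class is geodesically convex. Thiessen and Gärtner showed that $O(|\mathcal S|\,r\log d)$ queries suffice, where $\mathcal S$ is a shortest path cover, $r$ the number of classes, and $d$ the diameter. We derive their theorem from one observation: once every second vertex of a shortest path is labeled, the others cost at most one query per class. The proof is a single induction, with no search subroutine and no reduction to two classes. For positive weights, the same observation gives a polynomial-time algorithm that attains the bound for a minimum cover without computing such a cover.

## KEYWORDS

active learning, query complexity, geodesic convexity, convex partitions, shortest path cover

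## 1 INTRODUCTION

A class of vertices is *geodesically convex* if it contains all shortest paths between its members. Two known members of such a class reveal the labels of everything between them, so an active learner can save queries. Thiessen and Gärtner [2020, Theorem 1] turned this into a query bound that depends only on the unlabeled graph and the number of classes.

Their proof covers the graph with shortest paths and looks for the edges at which the label changes. It first handles paths whose endpoints agree, and then handles two classes by binary search. With more classes, it merges all classes but one, argues that the merged class is convex on the path, finds the boundary, and repeats. This is already short. Even with the cases folded together, however, it consists of two nested iterations: an outer one over the classes and an inner one that shrinks an interval around a boundary.

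We give a proof with only one iteration. It labels every second vertex recursively and then fills in the rest. Convexity is used once, directly from its definition.

Section 2 contains the definitions and the complete proof. Section 2.1, which that proof does not need, uses the same induction step to save a logarithmic factor when no cover is given.

*Related work.* The proof of Thiessen and Gärtner [2020] is the simplest earlier one that we know of. They later studied the two-class case in depth [Thiessen and Gärtner 2021]. Bisecting shortest paths to locate a cut edge also underlies the algorithms of Dasarathy et al. [2015] and Bressan et al. [2021]. Solving a problem on every second position and interpolating is a classical device, which we borrow from the matrix searching algorithm of Aggarwal et al. [1987]. Unrolled, our recursion is a coarse-to-fine form of bisection that serves all classes at once, and we claim no novelty for bisection itself. Section 2.1 uses the standard counting argument for greedy set cover (see Chvátal [1979]) and the path selection rule of Thiessen and Gärtner [2020].

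## 2 QUERYING CONVEX PARTITIONS BY HALVING

Let $G=(V,E)$ be a finite graph, directed or undirected, with nonnegative edge weights $w$. Shortest paths are those of minimum weight between their endpoints, and a single vertex counts as one. The *diameter* $d$ is the largest number of edges on a shortest path. A *shortest path cover* is a set $\mathcal S$ of shortest paths such that each vertex lies on at least one of them.

The learner knows $G$ but not the labeling $\lambda:V\to\{1,\dots,r\}$. A query to $v$ returns $\lambda(v)$. The labeling is a *convex $r$-partition* if each class contains every shortest path whose two endpoints it contains. Subpaths of shortest paths are shortest paths, so *a vertex that lies between two members of a class on a shortest path belongs to that class*.

**THEOREM 1** (Thiessen and Gärtner [2020], with explicit constants). *Let $G$ be a weighted graph of diameter $d$ whose labels form a convex $r$-partition. Given a shortest path cover $\mathcal S$, a deterministic algorithm that does not know $r$ infers all labels with at most*

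$$|\mathcal S|\,\bigl(1+r\lceil\log_2(d+1)\rceil\bigr)$$

*queries.*

**PROOF.** We show by induction on $k$ that $1+rk$ queries suffice to label any $m\le 2^k$ vertices $v_1,\dots,v_m$ that occur in this order, not necessarily consecutively, on a shortest path. For $k=0$, query the only vertex.

For $k\ge1$, label the odd vertices $v_1,v_3,\dots$ by induction, using at most $1+r(k-1)$ queries. Then query each even vertex $v_i$ for which $v_{i-1}$ is the last odd vertex of its class. This takes at most $r$ queries. Every other even vertex $v_i$ lies between $v_{i-1}$ and a later odd vertex of the same class, so $\lambda(v_i)=\lambda(v_{i-1})$ by convexity.

Apply this to each path of $\mathcal S$ with $k=\lceil\log_2(d+1)\rceil$. $\square$

The bound is $O(|\mathcal S|\,r\log d)$, with the usual convention that the logarithm is read as at least one. As in the original theorem, the labels only need to be convex along the paths of $\mathcal S$.

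Nothing is lost in the constants either. For $d\ge1$, query the last vertex $z$ of each path first and run the induction on the at most $d$ other vertices. The class of $z$ then needs no query in the induction step, because $z$ can serve as its later vertex. This gives $2+(r-1)\lceil\log_2 d\rceil$ queries per path, the same bound as two endpoint queries and $r-1$ binary searches.

### 2.1 Greedy approach without a cover

Let $s$ be the minimum size of a shortest path cover. Theorem 1 is strongest for a cover of that size, but finding one is NP-hard [Chakraborty et al. 2022]. For positive weights, Thiessen and Gärtner [2020] compute a cover of size $O(s\log d)$, which leads to $O(sr\log^2 d)$ queries in polynomial time.

Our induction step does not depend on how the odd vertices were labeled. We can therefore switch to a different path at every step, so that the greedy selection and the halving share one logarithm.

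**THEOREM 2.** *Let $G$ be a weighted graph of diameter $d$ whose labels form a convex $r$-partition. A deterministic algorithm that is given only $G$ infers all labels with at most*

$$s+r\lceil 3s\ln(d+1)\rceil=O(sr\log d)$$

*queries. If the weights are positive, it runs in polynomial time.*

**PROOF.** To label a set $U$, initially $V$, choose a shortest path of $G$ that contains as many vertices of $U$ as possible. Call these vertices $v_1,\dots,v_m$ in path order. If $m\le1$, query all of $U$. Otherwise, label $U\setminus\{v_2,v_4,\dots\}$ recursively, and then label $v_2,v_4,\dots$ with at most $r$ queries as in the proof of Theorem 1.

Since $s$ shortest paths cover $U$, we have $m\ge|U|/s$. As long as $|U|>s$, it follows that $m\ge2$ and that the step removes

$$\lfloor m/2\rfloor\ \ge\ m/3\ \ge\ |U|/(3s)$$

vertices. Each such step thus multiplies $|U|$ by at most $e^{-1/(3s)}$. Initially $|U|\le s(d+1)$, so at most $\lceil3s\ln(d+1)\rceil$ steps are needed to reach $|U|\le s$, and each costs at most $r$ queries. The remaining call queries only vertices of its own set, each at most once, so it costs at most $s$.

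There are at most $|V|$ calls in total. For positive weights, Appendix A finds the path for each call in polynomial time. $\square$

## 3 CONCLUSION

The query bound for convex partitions follows from one fact: doubling the resolution along a shortest path costs at most one query per class. This fact replaces the endpoint test, the binary search subroutine, and the iteration over classes in the original proof. It also lowers the polynomial-time guarantee from $O(sr\log^2 d)$ to $O(sr\log d)$ queries. Both theorems assume convex classes and exact answers, and we make no claim about noisy labels.

## A FINDING A SHORTEST PATH WITH THE MOST VERTICES IN A GIVEN SET

This appendix is used only for the running time in Theorem 2. Thiessen and Gärtner [2020, Appendix A] solve the same subproblem with a generalized Dijkstra algorithm. For completeness, we give the standard dynamic program.

Assume positive weights, and replace each undirected edge by two opposite directed edges. Fix a start vertex $x$ and compute the distance $\delta(v)$ from $x$ to every reachable vertex $v$. Call an edge $(a,b)$ between reachable vertices *tight* if $\delta(a)+w(a,b)=\delta(b)$. The shortest paths starting at $x$ are exactly the paths of tight edges starting at $x$. Hence the largest number $f(b)$ of vertices of $U$ on a shortest path from $x$ to $b$ satisfies

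$$f(x)=\mathbf 1_U(x),\qquad f(b)=\mathbf 1_U(b)+\max_{(a,b)\text{ tight}}f(a)\quad\text{for } b\ne x.$$

Since $\delta$ strictly increases along tight edges, we can evaluate $f$ in order of increasing $\delta$. Maximizing over $x$ and $b$ and tracing back the maximizing edges gives the required path in polynomial time.
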